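# Sharp sample complexity of the multimarginal Schrödinger barycenter with many marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multimarginal Schrödinger barycenter (MSB) of Li and Chen is an entropic version of the Wasserstein barycenter with polynomial estimation rates when the number $m$ of marginals is fixed. We let $m$ grow. For equal weights and marginals on a cube, the MSB collapses to a point unless the regularization $\varepsilon$ is $O(1/m)$. Fix $m\varepsilon\le 3/(4\log 2)$ and $d\ge2$, and observe $N$ samples per marginal. We prove that the minimax $W_1$ risk has order $\min\{1,\sqrt m/N\}$ for $m\ge N(\log N)^{d+1}$, and that a jackknife attains it. The worst-case risk of the empirical MSB has order $\min\{1,m/N\}$ for $m\ge CN^{2/3}$. The lower bounds come from a first-order phase transition. For smooth positive densities on a disc and fixed $m\varepsilon<1/2$, the minimax risk at the worst $m\ge N$ lies between $c/\log N$ and $C\log\log N/\log N$. On the same class, the unregularized barycenter is known to have a polynomial rate uniformly in $m$.

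## 1 Introduction

Averages of probability measures are used in imaging, clustering and distributed Bayesian inference, and the number of measures can be large. Let $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$ be probability measures on $K=[-1,1]^d$, and let $T(\boldsymbol x)=m^{-1}\sum_jx_j$. Their equal-weight Wasserstein barycenter is the image under $T$ of an optimal multimarginal coupling [1]. Li and Chen [12] instead use the solution $\pi_{\boldsymbol\nu}$ of

$$
\min_{\pi\in\Pi(\nu_1,\dots,\nu_m)}\ \int \frac1{m^2}\sum_{i<j}|x_i-x_j|^2\,d\pi+\varepsilon\,\mathrm{KL}\big(\pi\,\|\otimes_j\nu_j\big),\tag{1}
$$

and call $b_{\boldsymbol\nu}=T_\sharp\pi_{\boldsymbol\nu}$ the *multimarginal Schrödinger barycenter* (MSB).

We observe $N$ i.i.d. points from each $\nu_j$, independently across $j$, with empirical measures $\hat{\boldsymbol\nu}=(\hat\nu_1,\dots,\hat\nu_m)$. Corollary 5.4 and Theorem 5.5 of [12] show that the plug-in estimator $b_{\hat{\boldsymbol\nu}}$ converges at rate $N^{-1/2}$ on a bounded test function, and at rate $N^{-1/d}$ in $W_1$ when $d\ge3$. The constants depend on $m$ and $\varepsilon$. One might expect the dependence on $m$ to be removable, since averaging more measures should also average out more noise. We show that it is not.

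The relevant parameter is

$$
\beta=\frac{2}{m\varepsilon}.
$$

Up to terms that depend on a single $x_j$, the cost in (1) equals $-|T|^2$. Thus $\pi_{\boldsymbol\nu}$ is a mean-field system of $m$ spins at inverse temperature $\beta$, and the MSB is the law of its magnetization. When $\beta<1/d$, this law is close to a point mass (Proposition 2.2).

At larger $\beta$, several phases can coexist. In our example their weights respond to $\sum_j\chi^2(\nu_j\|\nu_0)$, where $\nu_0$ is uniform on three points. No procedure can estimate this quadratic functional to better than order $\sqrt m/N$, and the plug-in inflates it by $2m/N$. These two quantities turn out to be the worst-case rates over all marginals when $m$ is large.

### 1.1 Contributions

Put $\beta_0=\frac83\log2$.

- For $d\ge2$, $\beta\ge\beta_0$ and large $m$, every estimator has worst-case error at least $c\min\{1,\sqrt m/N\}$ on one bounded test function. When $m$ is comparable to $N$ or larger, the plug-in is inconsistent even for identical three-point marginals (Theorem 4.1).
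- For fixed $\beta$, we prove upper bounds that match the corresponding $W_1$ lower bounds in the ranges of Table 1 (Theorem 4.3). As $m,N\to\infty$, consistent estimation is possible exactly when $m=o(N^2)$. The plug-in is uniformly consistent exactly when $m=o(N)$.
- For $d=2$ and fixed $\beta>4$, smooth densities bounded below do not give a polynomial rate uniformly in $m$ (Theorem 4.5).

**Table 1.** Worst-case $W_1$ risk for fixed $\beta$ and large $N$.

| Marginals | Estimator | Risk | Range |
|---|---|---|---|
| Arbitrary on $K$; $d\ge2$, $\beta\ge\beta_0$ | Optimal | $\asymp\min\{1,\sqrt m/N\}$ | $m\ge N(\log N)^{d+1}$ |
| Same | Plug-in | $\asymp\min\{1,m/N\}$ | $m\ge CN^{2/3}$ |
| Smooth and positive on a disc; $\beta>4$ | Optimal or plug-in | Between $\frac{c}{\log N}$ and $\frac{C\log\log N}{\log N}$ | Worst $m\ge N$ |

### 1.2 Related work

The proofs in [12] extend the strong concavity method of Rigollet and Stromme [14]. At fixed $\beta$, their concavity modulus is exponentially small in $m^2$.

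The closest quantitative result is due to Chizat [5, Section 4.2]. For the doubly regularized barycenter with inner and outer parameters $(\lambda,\tau)$, he bounds the expected relative entropy error by $O(\tau^{-1}(1+\lambda^{-d/2})N^{-1/2})$. A Gaussian smoothing of the MSB is such a barycenter, with $\lambda=1/\beta$ and $\tau=\lambda/m$. His bound therefore gives consistency when $N\gg m^2$. We replace this condition by the sharp conditions $N\gg m$ for the plug-in and $N\gg\sqrt m$ for an optimal estimator.

Star-shaped multimarginal regularization is studied in [9], and the collapse of inner-regularized Gaussian barycenters in [11]. The recent papers [19] and [20] concern, respectively, stability of Schrödinger bridges with many marginal constraints and minimax estimation with two marginals. We know of no earlier lower bound for the MSB that grows with $m$.

Several ingredients are borrowed. The Gaussian representation is the Hubbard–Stratonovich transform. The four coexisting phases on the triangle are those of the Curie–Weiss–Potts model [8]. Soloff, Guntuboyina and Sen [16, Lemma 2] used the same configuration to show nonuniqueness of the nonparametric maximum likelihood estimator, which is related to entropic transport by [15].

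Our testing arguments follow Ingster's method [10]. The plug-in bias is an incidental parameter effect [13], and we correct it by jackknifing the objective, as in [6]. The implicit function argument follows [2, 4]. The last step of Appendix D is a moment comparison in the spirit of [18].

### 1.3 Notations

We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|_1$ for the total variation norm. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $\beta$ unless stated otherwise. For a class $\mathcal C$ of marginals, set

$$
\mathcal R_{m,N}(\mathcal C)=\inf_{\tilde b}\sup_{\boldsymbol\nu\in\mathcal C^m}\mathbb E\,W_1(\tilde b,b_{\boldsymbol\nu}),\qquad
\mathcal R^{\rm pl}_{m,N}(\mathcal C)=\sup_{\boldsymbol\nu\in\mathcal C^m}\mathbb E\,W_1(b_{\hat{\boldsymbol\nu}},b_{\boldsymbol\nu}),
$$

where the infimum is over all estimators. We omit $\mathcal C$ when it is the set $\mathcal P(K)$ of all probability measures on $K$.

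Let $\mathbb B\supset K$ be the closed centered ball of radius $(\beta+1)\sqrt d+1$. Let $H$ be the Sobolev space $H^{2d+2}(\mathbb B)$, with dual norm $\|\cdot\|_*$. It is a Banach algebra and embeds compactly in $C^d(\mathbb B)$. An empirical measure is an average of bounded i.i.d. vectors in the Hilbert space $H'$, so

$$
\mathbb E\|\hat\nu_j-\nu_j\|_*^p\lesssim N^{-p/2},\qquad 1\le p\le4.\tag{2}
$$

### 1.4 Organization

Section 2 reduces (1) to a variational problem on $\mathbb R^d$, whose geometry is described in Section 3. Section 4 states the main results. Proofs are in Appendices A–D.

## 2 Background and mathematical preliminaries

The optimizer of (1) has the form

$$
\pi\ \propto\ e^{|T|^2/\varepsilon}\,\lambda_1\otimes\cdots\otimes\lambda_m,\tag{3}
$$

where $\lambda_j=e^{u_j}\nu_j$ are probability measures and the $u_j$ are bounded. Conversely, for any $\lambda_j\in\mathcal P(K)$, the measure (3) solves (1) for its own marginals [4, 7].

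For $\nu\in\mathcal P(K)$ and a probability measure $\mu$ on $\mathbb R^d$ with a first moment, define

$$
G(\mu,\nu)=\sup_{u\text{ bounded}}\Big\{\nu(u)-\int\log\Big(\int e^{w\cdot x+u(x)}\nu(dx)\Big)\mu(dw)\Big\}.
$$

This is the two-marginal entropic transport value for the cost $-w\cdot x$. Let $\xi\sim\varphi=\mathcal N(0,\frac\beta mI)$, and put

$$
F_{\boldsymbol\nu}(\mu)=\mathrm{KL}(\mu\|\varphi)+\sum_{j=1}^mG(\mu,\nu_j).
$$

This functional is strictly convex and weakly lower semicontinuous on $\mathcal P(\mathbb B)$. Denote its minimizer there by $\rho^\circ_{\boldsymbol\nu}$. Let $\rho_{\boldsymbol\nu}$ be the law of $W=\beta T(\boldsymbol X)+\xi$, where $\boldsymbol X\sim\pi_{\boldsymbol\nu}$ is independent of $\xi$.

**Proposition 2.1 (Gaussian representation).** *Let $\pi_{\boldsymbol\nu}$ have the form (3), and put $\Lambda_j(w)=\int e^{w\cdot x}\lambda_j(dx)$.*

*(a) We have $\rho_{\boldsymbol\nu}\propto\varphi\prod_j\Lambda_j$. Given $W=w$, the $X_j$ are independent, with laws $e^{w\cdot x}\lambda_j(dx)/\Lambda_j(w)$.*

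*(b) We have $\int(1+|w|)\,d|\rho^\circ_{\boldsymbol\nu}-\rho_{\boldsymbol\nu}|\le Ce^{-cm}$. Consequently, $W_1\big(b_{\boldsymbol\nu},(w/\beta)_\sharp\rho^\circ_{\boldsymbol\nu}\big)\lesssim m^{-1/2}$.*

We will also use the identity

$$
\rho_{\boldsymbol\nu}(f)=b_{\boldsymbol\nu}(h_f),\qquad h_f(t)=\mathbb Ef(\beta t+\xi),\qquad \mathrm{Lip}(h_f)\le\beta\,\mathrm{Lip}(f).\tag{4}
$$

**Proposition 2.2 (Collapse).** *If $\beta<1/d$, then for all marginals,*

$$
\mathbb E|T-\mathbb ET|^2\le \frac{d^2}{m(1-\beta d)}.
$$

Thus $\varepsilon=O(1/m)$ is necessary even to approximate the Wasserstein barycenter of $m$ copies of one nondegenerate measure.

## 3 Optimization geometry

For $\mu\in\mathcal P(\mathbb B)$ and $\nu\in\mathcal P(K)$, the Schrödinger system

$$
\psi(w)=\log\int e^{w\cdot x+u(x)}\nu(dx),\qquad u(x)=-\log\int e^{w\cdot x-\psi(w)}\mu(dw)
$$

has a unique solution $(u,\psi)=(u[\mu,\nu],\psi[\mu,\nu])$ on $\mathbb B$ with $\psi(0)=0$ [4, 7]. Both functions are bounded by $C$, and $G(\mu,\nu)=\nu(u)-\mu(\psi)$.

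The coupling $\gamma=e^{w\cdot x+u-\psi}\mu\otimes\nu$ has density between $c$ and $C$. Write

$$
P_\mu\theta(w)=\int\theta(x)\gamma(dx|w),
$$

and let $P_\mu^*$ be the adjoint conditional expectation. The space $L_0^2(\nu)$ consists of the mean-zero functions in $L^2(\nu)$.

**Lemma 3.1 (Regularity).** *Let $(u,\psi)$ and $(u',\psi')$ correspond to $(\mu,\nu)$ and $(\mu',\nu)$.*

*(a) The maps $u,\psi$, with values in $H$, and the map $G$ are smooth in $(\mu,\nu)$. Each derivative is uniformly bounded with respect to $\|\cdot\|_*$. In directions of zero mass, $\partial_\mu G=-\psi$ and $\partial_\nu G=u$.*

*(b) We have*

$$
B_\nu(\mu',\mu):=G(\mu',\nu)-G(\mu,\nu)+(\mu'-\mu)(\psi)\asymp\|u'-u\|_{L^2(\nu)}^2 .
$$

*For $|\theta|\le1$, we also have $\|\psi'-\psi\|_\infty+\|P_{\mu'}\theta-P_\mu\theta\|_\infty\lesssim\|u'-u\|_{L^2(\nu)}$.*

*(c) We have*

$$
\sup_{\operatorname{supp}\nu}|u'-u|\lesssim\sup_{x\in\operatorname{supp}\nu}\Big|\int e^{w\cdot x-\psi(w)}(\mu'-\mu)(dw)\Big|.
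$$

*(d) Let $A_\mu=\sum_{n\ge1}(P_\mu^*P_\mu)^n$ on $L_0^2(\nu)$. For bounded $\theta\in L^2_0(\nu)$,*

$$
\partial_\nu^2G[\theta\nu,\theta\nu]=\langle\theta,A_\mu\theta\rangle\asymp\|P_\mu\theta\|_{L^2(\mu)}^2 .
$$

**Proposition 3.2 (Excess objective).** *A measure $\rho\in\mathcal P(\mathbb B)$ equals $\rho^\circ_{\boldsymbol\nu}$ if and only if $\rho\propto\mathbf 1_{\mathbb B}\exp(\sum_j\psi[\rho,\nu_j])\varphi$. In that case, for every $\mu\in\mathcal P(\mathbb B)$,*

$$
F_{\boldsymbol\nu}(\mu)-F_{\boldsymbol\nu}(\rho)=\mathrm{KL}(\mu\|\rho)+\sum_jB_{\nu_j}(\mu,\rho).\tag{5}
$$

The sum in (5) has $m$ terms and absorbs the linear sampling error. It can vanish along directions that move mass between phases. In those directions only the single entropy term controls the $m$ quadratic sampling errors.

## 4 Main results

### 4.1 Lower bounds

**Theorem 4.1 (Three-point marginals).** *There are universal constants $c,C,m_0$ with the following property. Let $d\ge2$, $\beta\ge\beta_0$, $m\ge m_0$ and $N\ge1$. There are a three-point set $\Delta\subset K$ and a $C\sqrt\beta$-Lipschitz function $h:\mathbb R^d\to[0,1]$ such that:*

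*(i) Every real-valued estimator $\tilde h$ satisfies*

$$
\sup_{\boldsymbol\nu\in\mathcal P(\Delta)^m}\mathbb E|\tilde h-b_{\boldsymbol\nu}(h)|\ge c\min\{1,\sqrt m/N\}.
$$

*(ii) If every $\nu_j$ is uniform on $\Delta$, then*

$$
b_{\boldsymbol\nu}(h)-\mathbb E\,b_{\hat{\boldsymbol\nu}}(h)\ge c\min\{1,m/N\}-C(m^{-1/2}+N^{-1/2}).
$$

*After division by $C\sqrt\beta$, the right sides are lower bounds for $\mathcal R_{m,N}$ and $\mathcal R^{\rm pl}_{m,N}$, respectively.*

The proof is in Appendix B.

**Remark 4.2 (Comparison with existing bounds).** Take $N=m$ in (ii). For $d\ge2$, large $m$ and every $\varepsilon\le2/(\beta_0m)$, the constant $C(m,\varepsilon)$ in [12, Corollary 5.4] must be at least $c\sqrt m$. By (i), no other estimator admits a bound that tends to zero with $N$ uniformly in $m$.

### 4.2 Upper bounds

Let $n=\lfloor N/2\rfloor$, and let $\hat\nu_j'$ be the empirical measure of the first $n$ points from $\nu_j$. Choose a measurable minimizer $\tilde\rho$ over $\mathcal P(\mathbb B)$ of

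$$
\mathrm{KL}(\mu\|\varphi)+\sum_{j=1}^m\frac{N\,G(\mu,\hat\nu_j)-n\,G(\mu,\hat\nu_j')}{N-n}.\tag{6}
$$

Minimizers exist by compactness and lower semicontinuity. The *jackknife MSB* is $\tilde b=(w/\beta)_\sharp\tilde\rho$. The objective (6) need not be convex, and we make no computational claim about it.

**Theorem 4.3 (Plug-in and jackknife).** *Fix $d\ge1$ and $\beta>0$. For $m,N\ge2$, put $r_{m,N}=m^{-1/2}+N^{-1/2}(\log N)^{(d+1)/2}$. Uniformly over $\boldsymbol\nu\in\mathcal P(K)^m$,*

$$
\mathbb E\,W_1(b_{\hat{\boldsymbol\nu}},b_{\boldsymbol\nu})\lesssim\min\Big\{1,\frac mN+r_{m,N}\Big\},\qquad
\mathbb E\,W_1(\tilde b,b_{\boldsymbol\nu})\lesssim\min\Big\{1,\frac{\sqrt m}N+r_{m,N}\Big\}.
$$

The proof is in Appendix C. The term $m^{-1/2}$ is the price of Gaussian smoothing. It makes these bounds uninformative for fixed $m$, which is the case treated in [12]. Comparing terms in Theorems 4.1 and 4.3 gives the following.

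**Corollary 4.4 (Sharp rates).** *Fix $d\ge2$ and $\beta\ge\beta_0$. For large $N$,*

$$
\begin{aligned}
\mathcal R_{m,N}&\asymp\min\{1,\sqrt m/N\}&&\text{if } m\ge N(\log N)^{d+1},\\
\mathcal R^{\rm pl}_{m,N}&\asymp\min\{1,m/N\}&&\text{if } m\ge CN^{2/3}.
\end{aligned}
$$

*As $m,N\to\infty$, $\mathcal R_{m,N}\to0$ if and only if $m=o(N^2)$, and $\mathcal R^{\rm pl}_{m,N}\to0$ if and only if $m=o(N)$.*

### 4.3 Smooth marginals

Let $\mathcal D_{s,L}$ consist of the probability densities $p$ on the closed unit disc with $p\ge1/L$ and $\|p\|_{C^s}\le L$.

**Theorem 4.5 (Logarithmic rate).** *Fix $d=2$, $\beta>4$, an integer $s\ge0$, and $L\ge L_0(s,\beta)$. For large $N$,*

$$
\frac c{\log N}\le\sup_{m\ge N}\mathcal R_{m,N}(\mathcal D_{s,L})\le\sup_{m\ge N}\mathcal R^{\rm pl}_{m,N}(\mathcal D_{s,L})\le\frac{C\log\log N}{\log N},
$$

*with constants depending on $\beta,s,L$. The lower bound holds for an $m$ with $\log m\asymp\log N\log\log N$. At that $m$, some test function with values in $[0,1]$ has minimax error at least $c$.*

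The proof is in Appendix D.

**Remark 4.6 (Comparison with the exact barycenter).** On $\mathcal D_{s,L}$, the unregularized empirical barycenter satisfies $\mathbb EW_2^2\le CN^{-1/12}$, with $C$ independent of $m$ [3, Corollary 1.6]. Uniformly in $m$, this regularization therefore turns a polynomial estimation problem into a logarithmic one.

Our lower bounds do not cover $d=1$ or $1/d\le\beta<\beta_0$. We also leave open the $\log\log N$ gap in Theorem 4.5.

# Appendix

## A Proofs for Sections 2 and 3

**Proof of Proposition 2.1.** Given $\boldsymbol X=\boldsymbol x$, the density of $W$ with respect to $\varphi$ is $\exp(w\cdot\sum_jx_j-\beta m|T|^2/2)$. Since $\beta m/2=1/\varepsilon$, the joint law of $(\boldsymbol X,W)$ is proportional to $\varphi(dw)\prod_je^{w\cdot x_j}\lambda_j(dx_j)$. This proves (a).

Write $\rho=\rho_{\boldsymbol\nu}$, $\lambda_j=e^{u_j}\nu_j$ and $\psi_j=\log\Lambda_j$. The coupling $e^{w\cdot x+u_j-\psi_j}\rho\otimes\nu_j$ has $x$-marginal $\nu_j$. By Jensen's inequality, $u_j$ therefore attains the supremum defining $G(\rho,\nu_j)$. Since $\log(d\rho/d\varphi)=\sum_j\psi_j+\text{const}$,

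$$
F_{\boldsymbol\nu}(\mu)-F_{\boldsymbol\nu}(\rho)=\mathrm{KL}(\mu\|\rho)+\sum_j\big[G(\mu,\nu_j)-G(\rho,\nu_j)+(\mu-\rho)(\psi_j)\big].\tag{7}
$$

In the definition of $G$ we may require $\nu(e^u)=1$. The logarithm there is then bounded in absolute value by $\sqrt d|w|$. Hence each bracket lies between $0$ and $2\sqrt d\int|w|\,d|\mu-\rho|$.

The Gaussian tail of $\xi$ gives $\rho(\mathbb B)\ge c$ and $\int_{\mathbb B^c}(1+|w|)\,d\rho\le Ce^{-cm}$. For $\mu=\rho(\cdot\,|\mathbb B)$, the right side of (7) is thus at most $Cme^{-cm}$. By minimality, $\mathrm{KL}(\rho^\circ_{\boldsymbol\nu}\|\rho)\le Cme^{-cm}$. Pinsker's inequality and $\mathbb E|\xi|\lesssim m^{-1/2}$ prove (b). ∎

**Proof of Proposition 2.2.** The Hessian of $\log\Lambda_j$ is a covariance matrix of a law on $K$, so it is at most $dI$. The negative log-density of $\rho_{\boldsymbol\nu}$ therefore has Hessian at least $m(\beta^{-1}-d)I$. The Brascamp–Lieb variance inequality gives

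$$
\beta^2\operatorname{Cov}(T)+\frac\beta mI=\operatorname{Cov}(W)\preceq\frac{\beta}{m(1-\beta d)}I.
$$

Rearrange and take traces. ∎

**Proof of Lemma 3.1.** (a) On $H_0=\{\psi\in H:\psi(0)=0\}$, define

$$
\mathcal S(\psi;\mu,\nu)(w)=\log\int\frac{e^{w\cdot x}}{\int e^{w'\cdot x-\psi(w')}\mu(dw')}\,\nu(dx)-\text{(the same at }w=0).
$$

For probability measures, its fixed points are exactly the normalized Schrödinger potentials. Indeed, integrating the fixed-point equation in exponential form against $e^{-\psi}\mu$ shows that the subtracted constant vanishes.

The kernel $e^{w\cdot x}$ is smooth and $H$ is a Banach algebra. Thus $\mathcal S$ is smooth near each fixed point, as a map from $H_0\times H'\times H'$ to $H_0$. Its derivative in $\psi$ is $f\mapsto P_\mu P_\mu^*f-(P_\mu P_\mu^*f)(0)$. This operator gains a derivative, so it is compact. It contracts oscillation by a factor $1-c$, because the conditional densities are bounded below.

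The Fredholm alternative and the implicit function theorem give a smooth local extension of $\psi$, and hence of $u$ and $G$. The set $\mathcal P(\mathbb B)\times\mathcal P(K)$ is compact in $H'\times H'$, so every derivative is uniformly bounded on it. Differentiating $\gamma(1)=1$ in directions of zero mass gives $\nu(\dot u)=\mu(\dot\psi)$. The formulas for $\partial_\mu G$ and $\partial_\nu G$ follow.

(b) The quantity $B_\nu(\mu',\mu)$ is the gap between the values at $u'$ and $u$ of the concave functional defining $G(\mu',\nu)$. Along the segment between them, the negative second derivative is an average of variances of $u'-u$. These variances are taken under laws with $\nu$-density between $c$ and $C$. Thus $B_\nu\asymp\operatorname{Var}_\nu(u'-u)$.

Since $\nu(e^{u'}-e^u)=0$, a weighted mean of $u'-u$ vanishes, with weights between $c$ and $C$. Its variance is therefore comparable to its squared $L^2(\nu)$ norm. The remaining bounds follow from the formulas for $\psi$ and $P_\mu$.

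(c) Let $\eta$ be the supremum on the right. Then $\mathcal S(\psi;\mu',\nu)-\mathcal S(\psi;\mu,\nu)$ has oscillation $O(\eta)$. The oscillation contraction in (a) holds at every bounded argument of $\mathcal S$. Hence

$$
\operatorname{osc}(\psi'-\psi)\le(1-c)\operatorname{osc}(\psi'-\psi)+C\eta.
$$

The equation for $u$ now gives the claim.

(d) Along $(1+t\theta)\nu$, the system gives $\dot\psi=P_\mu(\dot u+\theta)$ and $\dot u=P_\mu^*\dot\psi$. Since $\gamma\ge c\,\mu\otimes\nu$, the norm of $P_\mu$ on $L_0^2(\nu)$ is at most $1-c$. Thus $\dot u=A_\mu\theta$ modulo constants, and $P_\mu^*P_\mu\preceq A_\mu\preceq CP_\mu^*P_\mu$. By (a), the second derivative is $\nu(\theta\dot u)$. ∎

**Proof of Proposition 3.2.** If $\rho$ has the stated form, the calculation (7) gives (5), and hence minimality. Conversely, let $\rho$ be the minimizer. Differentiating along segments and using convexity of relative entropy shows that $\rho$ minimizes $\mathrm{KL}(\mu\|\varphi)-\mu(\sum_j\psi[\rho,\nu_j])$ on $\mathcal P(\mathbb B)$. The Gibbs variational principle gives the stated form. ∎

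## B Proof of Theorem 4.1

It suffices to treat $d=2$ and $\beta=\beta_0$. For larger $\beta$, dilate the marginals and the test function by $\sqrt{\beta_0/\beta}$. By (3), the MSB is dilated by the same factor. For larger $d$, embed the plane. All constants in this appendix are therefore universal.

### B.1 Four coexisting phases

Let $\Delta=\{e_1,e_2,e_3\}$ consist of unit vectors with zero sum, and let $\nu_0$ be uniform on $\Delta$. Put

$$
\Lambda(w)=\tfrac13\sum_ae^{w\cdot e_a},\qquad M=\nabla\log\Lambda,\qquad f=|M|^2,\qquad V(w)=\frac{|w|^2}{2\beta_0}-\log\Lambda(w).
$$

The function $f$ is $2$-Lipschitz and takes values in $[0,1]$. Our test function is $h=h_f$ from (4).

Taking all $\lambda_j=\nu_0$ in (3) gives uniform marginals, by symmetry. The corresponding measure $\rho_0=\rho_{\boldsymbol\nu}$ has density proportional to $e^{-mV}$.

We locate the minima of $V$. At a critical point $w=\beta_0M(w)$, the probabilities $p_a\propto e^{w\cdot e_a}$ satisfy $p_a\propto16^{p_a}$. The function $p16^{-p}$ takes each value at most twice, so two of the $p_a$ coincide. Hence $w=\beta_0se_a$ for some $a$, where

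$$
16^s(1-s)-1-2s=0.
$$

This equation has the roots $0,\frac14,\frac12$. It has no others, because the second derivative of its left side has only one zero.

Direct calculation gives $V=0$ at $s=0$ and $s=\frac12$. The Hessian eigenvalues at these points belong to $\{\beta_0^{-1}-\frac12,\ \beta_0^{-1}-\frac14\}$, and are positive since $\beta_0<2$. The point $s=\frac14$ is the maximum on the segment between them. Thus $V$ has four nondegenerate global minima.

By Laplace's method, $\rho_0$ converges to a law charging all four. Since $f=0$ at the origin and $f=\frac14$ at the other three,

$$
\operatorname{Var}_{\rho_0}(f)\ge c,\qquad \rho_0(f)\le\tfrac12\qquad(m\ge m_0).\tag{8}
$$

### B.2 The minimax bound

**Step 1: An alternative barycenter.** Form $k=\lfloor m/3\rfloor$ blocks of three indices. In each block use

$$
\lambda_{(a)}=(1+2t\,e_a\cdot x)\nu_0,\qquad a=1,2,3,
$$

in (3), and use $\nu_0$ for any remaining index. Let $\rho_1$ be the resulting law of $W$. The Laplace transform of $\lambda_{(a)}$ is $\Lambda(1+2t\,e_a\cdot M)$, and

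$$
\prod_a(1+2t\,e_a\cdot M)=1-3t^2f+O(t^3)
$$

uniformly in $w$. Put $\eta=3kt^2$. Then $d\rho_1/d\rho_0\propto\exp(-\eta f+O(\eta t))$. For $\eta$ below a small constant, (8) gives

$$
\rho_0(f)-\rho_1(f)=\eta\operatorname{Var}_{\rho_0}(f)+O(\eta^2+\eta t)\ge c\eta.\tag{9}
$$

**Step 2: Its marginals.** The measure $\rho_1$ is invariant under all symmetries of the triangle. Therefore $\int e^{w\cdot x}\Lambda(w)^{-1}\rho_1(dw)=1$ on $\Delta$, and the remaining indices have marginal $\nu_0$.

By Proposition 2.1(a), the marginal associated with $\lambda_{(a)}$ has $\nu_0$-density

$$
\int\frac{e^{w\cdot x}}{\Lambda(w)}\,\frac{1+2t\,e_a\cdot x}{1+2t\,e_a\cdot M(w)}\,\rho_1(dw)=1+O(t).
$$

By symmetry, this density is $1+2\delta\,e_a\cdot x$, where $\delta$ does not depend on $a$ and $|\delta|\lesssim t$.

**Step 3: Indistinguishability.** Shift the three marginals in each block cyclically, uniformly at random and independently across blocks. Permuting the marginals does not change the MSB.

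Compare the resulting mixture law of the data with the law under uniform marginals. We have

$$
\nu_0\big[(1+2\delta e_a\cdot x)(1+2\delta e_{a'}\cdot x)\big]=1+2\delta^2e_a\cdot e_{a'}.
$$

The $\chi^2$ divergence therefore satisfies

$$
1+\chi^2=\Big[\tfrac13(1+2\delta^2)^{3N}+\tfrac23(1-\delta^2)^{3N}\Big]^k\le e^{CkN^2\delta^4}\le e^{CN^2\eta^2/m}.
$$

The first inequality uses $1+x\le e^x$ and Hoeffding's lemma. Take $\eta=c_0\min\{1,\sqrt m/N\}$ with $c_0$ small, so that $\chi^2\le1$. Le Cam's two-hypothesis bound, together with (9) and (4), proves (i).

### B.3 The plug-in bound

Let all marginals equal $\nu_0$, with objective $F_0$, and put $\kappa=m/N$. Call $\mu\in\mathcal P(\mathbb B)$ *symmetric* if it is invariant under rotation by $2\pi/3$. For such $\mu$, $u[\mu,\nu_0]=0$ on $\Delta$ and $\psi[\mu,\nu_0]=\log\Lambda$.

By Proposition 3.2, the minimizer of $F_0$ is $\rho^\circ=\rho_0(\cdot\,|\mathbb B)$. It also satisfies (8). Write

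$$
\tau_0=\rho^\circ(f),\qquad \sigma^2=\operatorname{Var}_{\rho^\circ}(f),\qquad v(\mu)=\|u[\mu,\nu_0]\|_{L^2(\nu_0)}.
$$

**Step 1: Expansion of the objective.** Write $\hat\nu_j=(1+\theta_j)\nu_0$. In the two-dimensional space $L_0^2(\nu_0)$, each $\theta_j$ is an average of $N$ bounded centered vectors with identity covariance. Taylor's formula, Lemma 3.1 and (5) give, uniformly in $\mu$,

$$
F_{\hat{\boldsymbol\nu}}(\mu)-F_0(\rho^\circ)=\mathrm{KL}(\mu\|\rho^\circ)+mB_{\nu_0}(\mu,\rho^\circ)+\Big\langle\sum_j\theta_j,u[\mu,\nu_0]\Big\rangle+\frac\kappa2\operatorname{tr}A_\mu+O(\mathcal E).\tag{10}
$$

Here

$$
\mathcal E=\Big\|\sum_j\theta_j\otimes\theta_j-\kappa I\Big\|+\sum_j\|\theta_j\|^3+\frac{\|\sum_j\theta_j\|^2+\kappa^2}m ,
$$

where the last term is included for use in Step 3. Independence and $\mathbb E\|\theta_j\|^p\lesssim N^{-p/2}$ for $p\le4$ give

$$
\mathbb E\mathcal E\lesssim\kappa(m^{-1/2}+N^{-1/2}).\tag{11}
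$$

**Step 2: The trace.** Put $\omega(\tau)=\tau/(1-\tau)$. The functions $\sqrt2x_1,\sqrt2x_2$ form an orthonormal basis of $L_0^2(\nu_0)$. The mean of the two eigenvalues of $P_\mu^*P_\mu$ is therefore

$$
\int|P_\mu x|^2d\mu=\mu(f)+O(v(\mu)),
$$

by Lemma 3.1(b). Convexity of $\omega$ yields

$$
\tfrac12\operatorname{tr}A_\mu\ge\omega(\tau_0)+\omega'(\tau_0)\big(\mu(f)-\tau_0\big)-Cv(\mu).\tag{12}
$$

For symmetric $\mu$, the self-adjoint operator $P_\mu^*P_\mu$ commutes with the rotation and is therefore scalar. In that case $\frac12\operatorname{tr}A_\mu=\omega(\mu(f))$.

**Step 3: Comparison.** The term $mB_{\nu_0}\ge cmv^2$ absorbs the terms linear in $v$ in (10) and (12), at a cost $O(\mathcal E)$. Thus, for every $\mu$,

$$
F_{\hat{\boldsymbol\nu}}(\mu)-F_0(\rho^\circ)-\kappa\omega(\tau_0)\ge\kappa\omega'(\tau_0)\big(\mu(f)-\tau_0\big)-C\mathcal E.
$$

Now take $\mu_t=(1-t(f-\tau_0))\rho^\circ$, with $t=\frac12\sigma^2\min\{1,\kappa\}$. This measure is symmetric, $\mathrm{KL}(\mu_t\|\rho^\circ)\le t^2$, and $\mu_t(f)=\tau_0-t\sigma^2$. Since $\omega'\ge1$, (10) gives

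$$
F_{\hat{\boldsymbol\nu}}(\mu_t)-F_0(\rho^\circ)-\kappa\omega(\tau_0)\le t^2-\kappa t\sigma^2+C\mathcal E\le-c\kappa\min\{1,\kappa\}+C\mathcal E.
$$

Apply the previous display to the minimizer $\rho^\circ_{\hat{\boldsymbol\nu}}$. As $\omega'(\tau_0)\le4$, we obtain

$$
\tau_0-\rho^\circ_{\hat{\boldsymbol\nu}}(f)\ge c\min\{1,\kappa\}-C\mathcal E/\kappa.
$$

Take expectations and use (11), Proposition 2.1(b) and (4). This proves (ii). The $W_1$ bounds follow because $h$ is Lipschitz. ∎

## C Proof of Theorem 4.3

The losses are bounded, so we may assume $N\ge4$ and $m\le N^2$. Write $\rho^\circ=\rho^\circ_{\boldsymbol\nu}$.

We treat both estimators together. Let $\hat G_j(\mu)$ be either $G(\mu,\hat\nu_j)$ or the $j$th summand in (6). Let $\tilde\rho$ minimize $\mathrm{KL}(\mu\|\varphi)+\sum_j\hat G_j(\mu)$ on $\mathcal P(\mathbb B)$. By Proposition 2.1(b), it suffices to bound $\mathbb E\|\tilde\rho-\rho^\circ\|_1$.

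**Step 1: Basic inequality.** Define $R_j$ by

$$
\hat G_j(\mu)=G(\mu,\nu_j)+(\tilde\nu_j-\nu_j)(u[\mu,\nu_j])+R_j(\mu).
$$

For the plug-in, $\tilde\nu_j=\hat\nu_j$. For the jackknife, $\tilde\nu_j$ is the empirical measure of the last $N-n$ observations. In both cases, $R_j$ is a combination of second-order Taylor remainders with bounded coefficients. Put

$$
g_{j,\mu}=u[\mu,\nu_j]-u[\rho^\circ,\nu_j],\qquad S(\mu)=\sum_j\|g_{j,\mu}\|_{L^2(\nu_j)}^2,\qquad \mathcal L(\mu)=\sum_j(\nu_j-\tilde\nu_j)(g_{j,\mu}).
$$

By Lemma 3.1(b), the sum in (5) is at least $c_1S(\mu)$. Define $r_j(\mu,w)=\partial_\mu R_j(\mu)[\delta_w-\delta_0]$ and

$$
U_1=\sup_\mu\{\mathcal L(\mu)-c_1S(\mu)\}\ge0,\qquad U_2=\sup_{\mu\in\mathcal P(\mathbb B),\,w\in\mathbb B}\Big|\sum_jr_j(\mu,w)\Big|.
$$

Integrating along the segment from $\rho^\circ$ to $\tilde\rho$ bounds the increment of $\sum_jR_j$ by $U_2\|\tilde\rho-\rho^\circ\|_1$. Minimality of $\tilde\rho$ and (5) give

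$$
\mathrm{KL}(\tilde\rho\|\rho^\circ)\le U_1+U_2\|\tilde\rho-\rho^\circ\|_1.
$$

Pinsker's inequality then yields

$$
\|\tilde\rho-\rho^\circ\|_1\le\sqrt{2U_1}+2U_2.\tag{13}
$$

**Step 2: Two covering bounds.** Suppose every function in a class $\mathcal G$ is uniformly within $C\eta$ of a combination of $J$ fixed functions $|f_i|\le1$, with coefficients bounded by $C$. Rounding the numbers $\mu(f_i)$ to precision $\eta/J$ gives an $O(\eta)$-net of $\mathcal P(\mathbb B)$ for the seminorm $\sup_{g\in\mathcal G}|\mu(g)-\mu'(g)|$. Its logarithmic size is $O(J\log(J/\eta))$.

For the unit ball of $H\subset C^d$, use Taylor polynomials on cells of side $\eta^{1/d}$. Then $J\lesssim1/\eta$, so the metric entropy of $(\mathcal P(\mathbb B),\|\cdot\|_*)$ is $O(\eta^{-1}\log(1/\eta))$. Its square root is integrable at zero.

Next, consider the functions $w\mapsto e^{w\cdot x}/\int e^{w\cdot x'}\lambda(dx')$, with $x\in K$ and $\lambda\in\mathcal P(K)$. They extend holomorphically and boundedly to one complex neighborhood of $\mathbb B$. Indeed, the real part of the denominator stays bounded below when $\sum_i|\operatorname{Im}w_i|\le1$.

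Taylor polynomials of degree $O(\log(1/\eta))$ on a fixed partition give $J\lesssim\log^d(1/\eta)$. By Lemma 3.1(c), the resulting net approximates all potentials $u[\mu,\nu_j]$ within $C\eta$ on $\operatorname{supp}\nu_j$. Its logarithmic size is $O(\log^{d+1}(1/\eta))$.

**Step 3: The linear term.** For fixed $\mu$, $\mathcal L(\mu)$ is a sum of independent centered variables bounded by $C/N$. Its variance is at most $2S(\mu)/N$. For a small constant $a>0$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\mathbb E\exp\{aN(\mathcal L(\mu)-c_1S(\mu))\}\le1.
$$

The expected maximum over a finite set is therefore at most its logarithmic size divided by $aN$. Use the second net of Step 2 with $\eta=N^{-3}$. The discretization error is $O(m\eta)=O(1/N)$, so

$$
\mathbb EU_1\lesssim(\log N)^{d+1}/N.\tag{14}
$$

**Step 4: The remainder.** Put $Z_j=\|\hat\nu_j-\nu_j\|_*^2+\|\hat\nu_j'-\nu_j\|_*^2$. By Lemma 3.1(a) and the integral form of Taylor's remainder, $|r_j|\le CZ_j$. Moreover, $r_j$ is $CZ_j$-Lipschitz for the metric $\|\mu-\mu'\|_*+|w-w'|$. For the plug-in, (2) immediately gives $\mathbb EU_2\lesssim m/N$.

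For the jackknife, fix $(\mu,w)$ and put $\Phi(\nu)=\partial_\mu G(\mu,\nu)[\delta_w-\delta_0]$. Expand $\Phi$ to third order at $\nu_j$ and evaluate it at an empirical measure of $k$ points. The expectation is

$$
\Phi(\nu_j)+a_j(\mu,w)/k+O(k^{-2}),
$$

where $a_j$ does not depend on $k$. Here the cubic term has mean $O(k^{-2})$, because only coincident indices contribute. The quartic remainder is controlled by (2).

The terms in $a_j$ cancel in (6). Hence $|\mathbb Er_j(\mu,w)|\lesssim N^{-2}$, uniformly in $(\mu,w)$.

The processes $r_j$ are independent and vanish at $w=0$. Symmetrization and Dudley's entropy bound [17, Lemma 2.3.1 and Corollary 2.2.8], with the first covering bound of Step 2, give

$$
\mathbb E\sup_{\mu,w}\Big|\sum_j(r_j-\mathbb Er_j)\Big|\lesssim\mathbb E\Big(\sum_jZ_j^2\Big)^{1/2}\lesssim\frac{\sqrt m}N.
$$

Thus $\mathbb EU_2\lesssim\sqrt m/N+m/N^2\lesssim\sqrt m/N$. Combining this with (13) and (14) completes the proof. ∎

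## D Proof of Theorem 4.5

### D.1 Lower bound

Identify the plane with $\mathbb C$, and write $w=re^{i\vartheta}$. For bounded $r$, the modified Bessel functions satisfy $I_n(r)\asymp(r/2)^n/n!$, uniformly in $n$.

**Step 1: A circle of phases.** Let $\lambda_0$ be uniform on the unit disc. Its Laplace transform is

$$
\Lambda(w)=\frac{2I_1(r)}r=\prod_{l\ge1}\Big(1+\frac{r^2}{z_l^2}\Big)=1+\frac{r^2}8+\cdots,
$$

where $z_l$ are the positive zeros of $J_1$. Hence $V=r^2/(2\beta)-\log\Lambda$ is strictly convex in $r^2$. Since $\beta>4$, it has a unique minimizing radius $r_*\in(0,\beta]$. Define

$$
\rho_0\propto\mathbf 1_{\mathbb B}\,e^{-mV(w)}dw,\qquad \nu_0(dx)=\lambda_0(dx)\int\frac{e^{w\cdot x}}{\Lambda(w)}\rho_0(dw).
$$

The density of $\nu_0$ is radial and bounded below. Each of its derivatives is bounded uniformly in $m$.

By construction, $\psi[\rho_0,\nu_0]=\log\Lambda$. By Proposition 3.2, $\rho_0$ minimizes the objective $F_0$ for $m$ copies of $\nu_0$. Its radius concentrates at $r_*$, with exponentially small mass outside any fixed neighborhood.

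**Step 2: An undetectable perturbation.** Fix $r_-<r_*<r_+$ with $(r_-/r_+)^2=3/4$. For a small constant $c_0$, set

$$
k=\lceil\log_2N\rceil,\qquad \alpha=\frac{(r_+/2)^{2k}}{(2k)!},\qquad m=\lceil\alpha^{-2}\rceil,\qquad \delta^2=\frac{c_0}{N\sqrt m}.
$$

Then $\log m\asymp\log N\log\log N$. Put $\theta(x)=\operatorname{Re}x^k$ and $\nu_\pm=(1\pm\delta\theta)\nu_0$. For large $N$, these measures belong to $\mathcal D_{s,L}$, because $\delta k^s\to0$.

Group the indices in pairs. Assign $(\nu_+,\nu_-)$ or $(\nu_-,\nu_+)$ to each pair by an independent fair coin, and assign $\nu_0$ to a leftover index. Every assignment has the same MSB and the same objective $F_1$. As in Appendix B.2, the mixture law of the data satisfies

$$
1+\chi^2\le\cosh(2N\delta^2)^{m/2}\le e^{mN^2\delta^4}=e^{c_0^2}\le2.\tag{15}
$$

**Step 3: Its effect on the objective.** Integration in polar coordinates gives

$$
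P_{\rho_0}\theta(w)=\frac{I_{k+1}(r)}{I_1(r)}\cos k\vartheta,\qquad \frac{I_{k+1}(r)}{I_1(r)}\asymp\frac{(r/2)^k}{(k+1)!}.
$$

Put

$$
E(\mu)=\int(P_{\rho_0}\theta)^2d\mu,\qquad v(\mu)=\|u[\mu,\nu_0]-u[\rho_0,\nu_0]\|_{L^2(\nu_0)}.
$$

Odd Taylor terms cancel within each pair, so

$$
F_1(\mu)=F_0(\mu)+\lfloor m/2\rfloor\delta^2\langle\theta,A_\mu\theta\rangle+O(m\delta^4),\qquad m\delta^4\le1.
$$

By Lemma 3.1(b,d), the quadratic form lies between $cE-Cv^2$ and $C(E+v^2)$. Since $\delta\to0$, identity (5) gives

$$
c\,m\delta^2E(\mu)-C\le F_1(\mu)-F_0(\rho_0)\le\mathrm{KL}(\mu\|\rho_0)+C\big(mv(\mu)^2+m\delta^2E(\mu)+1\big).\tag{16}
$$

**Step 4: A competitor.** Let $\mu_*$ be $\rho_0$ conditioned on $\{r\le r_+,\ |\cos k\vartheta|\le2^{-k}\}$. Then $\mathrm{KL}(\mu_*\|\rho_0)\lesssim k$.

Its radius and angle are independent, and its angular Fourier coefficients vanish except at multiples of $2k$. Use the expansion

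$$
e^{w\cdot x}=I_0(r|x|)+2\sum_{n\ge1}I_n(r|x|)\cos n(\vartheta-\arg x).
$$

Lemma 3.1(c) gives

$$
v(\mu_*)\lesssim\sum_{n\ge2k}I_n(r_+)+e^{-cm}\lesssim\alpha+e^{-cm}.
$$

Therefore $mv(\mu_*)^2\lesssim1$.

Write $a=(r_-/2)^k/(k+1)!$. Then $E(\mu_*)\lesssim4^{-k}(4/3)^ka^2=3^{-k}a^2$. Since $\binom{2k}k\ge4^k/(2k+1)$ and $N\le2^k$,

$$
m\delta^2a^2\ge\frac{c_0}N\Big(\frac34\Big)^k\frac{(2k)!}{((k+1)!)^2}\gtrsim\frac{(3/2)^k}{k^3}.
$$

Let $\rho_1$ minimize $F_1$ on $\mathcal P(\mathbb B)$. Applying (16) to $\rho_1$ and $\mu_*$ gives

$$
\int_{r\ge r_-}\cos^2(k\vartheta)\,d\rho_1\lesssim\frac{E(\rho_1)}{a^2}\lesssim k^4(2/3)^k+3^{-k}\longrightarrow0.
$$

**Step 5: Conclusion.** Let $g(w)=\zeta(r)\cos^2k\vartheta$. Here $\zeta:[0,\infty)\to[0,1]$ is a fixed Lipschitz function that vanishes for $r\le r_-$ and equals one near $r_*$. Then

$$
\rho_0(g)\to\tfrac12,\qquad \rho_1(g)\to0,\qquad \mathrm{Lip}(g)\lesssim k.
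$$

By Proposition 2.1(b) and (4), the two MSBs differ by $\frac12-o(1)$ on $h_g$. Their $W_1$ distance is therefore at least $c/k$. Le Cam's bound and (15) prove both lower bounds.

### D.2 Upper bound

Write $\rho^\circ=\rho^\circ_{\boldsymbol\nu}$, $\hat\rho=\rho^\circ_{\hat{\boldsymbol\nu}}$ and $\sigma=\hat\rho-\rho^\circ$. Put $Y^2=m^{-1}\sum_j\|\hat\nu_j-\nu_j\|_*$, so that $\mathbb EY\lesssim N^{-1/4}$.

Lemma 3.1(a) gives $\sup_\mu|F_{\hat{\boldsymbol\nu}}(\mu)-F_{\boldsymbol\nu}(\mu)|\lesssim mY^2$. By (5) and Lemma 3.1(b), some index $j$ satisfies

$$
\|u[\hat\rho,\nu_j]-u[\rho^\circ,\nu_j]\|_{L^2(\nu_j)}+\|\psi[\hat\rho,\nu_j]-\psi[\rho^\circ,\nu_j]\|_\infty\lesssim Y.
$$

Let $\psi=\psi[\rho^\circ,\nu_j]$. The Schrödinger equations and the lower bound on the density show that

$$
\Xi(x)=\int e^{w\cdot x-\psi(w)}\sigma(dw)
$$

has $L^2$ norm $O(Y)$ on the disc.

Fix $q\ge1$. The Taylor polynomial of $\Xi$ of degree $2q-1$ has error at most $C^q/(2q)!$ on the disc. The coefficients of a polynomial of this degree are at most $C^q$ times its $L^2$ norm. To see this, expand it in Legendre polynomials on an inscribed square.

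For a multi-index $l$, the coefficient of $x^l$ in $\Xi$ is $\sigma(w^le^{-\psi})/l!$. Consequently,

$$
|\sigma(w^le^{-\psi})|\le C^q\big(q!\,Y+1/q!\big),\qquad |l|\le q.\tag{17}
$$

Let $h$ be $1$-Lipschitz with $h(0)=0$. Then $he^\psi$ is $C$-Lipschitz on a square containing $\mathbb B$. By Jackson's theorem, it lies within $C/q$ of a polynomial of degree $q$. That polynomial is bounded on the square, so its coefficients are at most $C^q$. Writing $h=e^{-\psi}(he^\psi)$ and using (17), we get

$$
W_1(\hat\rho,\rho^\circ)\lesssim\frac1q+C^q\big(q!\,Y+1/q!\big).
$$

Take $q=\lfloor\log N/(10\log\log N)\rfloor$. Then $C^qq!\,\mathbb EY\le N^{-3/20+o(1)}$ and $C^q/q!\lesssim1/q$. Proposition 2.1(b) adds $O(m^{-1/2})=O(N^{-1/2})$, which completes the proof. ∎
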